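# A Direct Convergence Proof for a Risk-sensitive Learning Algorithm

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Basu, Bhattacharyya and Borkar on risk-sensitive policy evaluation with linear function approximation. The direction of the iterates is treated first and their size afterwards, so that neither a differential equation nor a prior stability estimate is needed. One argument covers both finite and continuous state spaces.

*Key words:* risk-sensitive cost; policy evaluation; function approximation; Perron-Frobenius eigenvalue

*MSC2000 Subject Classification:* Primary: 93E35; Secondary: 62L20, 15A48

## 1. Introduction.

For a fixed policy, the risk-sensitive cost of a Markov decision process is the logarithm of a Perron-Frobenius eigenvalue. Borkar (2002) [3] gave a tabular learning scheme for this criterion. Basu, Bhattacharyya and Borkar (2008) [1] introduced a scheme with linear function approximation and proved that it finds the Perron-Frobenius eigenvalue of a projected operator. This is their Theorem 5.3, extended to continuous state spaces in their Corollary 6.2. Karmakar and Bhatnagar (2016) [10] quote the theorem in their study of the approximation error. Guin, Borkar and Bhatnagar (2025) [8] use it for the critic of an actor-critic method and refer to [1] for the proof. (See also Borkar, Makhijani and Sundaresan (2013) [4] for a related iteration in spectral ranking.) We know of no proof other than the original one.

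That proof compares a nonlinear o.d.e. with a linear one through a change of time. It handles a cutoff in the algorithm by the converse Liapunov theorem of Wilson (1969) [16] and a perturbation theorem of Hirsch (1989) [9]. It then bounds the iterates by the scaling method of Borkar and Meyn (2000) [5], shows that they track the o.d.e., and applies the limit set theorem of Benaïm (1999) [2].

The purpose of this article is to give a proof that needs none of these steps. The only outside results used are the Perron-Frobenius theorem and the ergodic theorem, both of which [1] also uses. The main observation is that the direction of the iterates contracts towards the Perron-Frobenius ray, with effective stepsizes whose sum diverges *whether or not the iterates are bounded*. Once the direction is known, only a scalar recursion remains.

The individual devices have precedents. Separating direction from size is classical for the power method. It appears in the stochastic eigenvector analysis of Oja and Karhunen (1985) [13], and it underlies the change of time in [3] and [1]. Normalizing a positive vector at the price of a state-dependent stepsize is familiar from urn models, see Laruelle and Pagès (2013) [12] and Gangopadhyay and Maulik (2017) [7], where the analysis continues by o.d.e. methods. Lemma 5.1 below combines the weighted norm estimate used by Tsitsiklis and Van Roy (1997) [15] with the averaging idea of Krasnosel'skii (1955) [11].

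Section 2 collects the background. Section 3 shows by example what must be assumed about initialization, and Section 4 recalls the algorithm. The proof is in Section 5, and Section 6 applies it to continuous state spaces. Section 7 has closing remarks. The Appendix, which the proof does not use, shows that our condition on initialization is necessary.

## 2. Preliminaries.

Throughout Sections 2–5, $\{X_n\}$ is an irreducible aperiodic Markov chain on $S=\{1,\dots,s\}$, with transition matrix $P=[[p(j|i)]]$ and stationary law $\pi$. Given $c:S\times S\to\mathbb R$, write $C\circ P=[[e^{c(i,j)}p(j|i)]]$. The risk-sensitive cost
$$\lim_{n\to\infty}\frac1n\ln E\Big[e^{\sum_{m=0}^{n-1}c(X_m,X_{m+1})}\Big]$$
is the logarithm of the spectral radius of $C\circ P$.

Inequalities between vectors or matrices are componentwise. A square matrix $G\ge0$ is *irreducible* if for all $k,l$ there is an $m\ge1$ with $(G^m)_{kl}>0$. We use the Perron-Frobenius theorem in the following form (Seneta (2006) [14, Chapter 1]):

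> If $G\ge 0$ is irreducible, its spectral radius $\gamma$ is positive, and there are strictly positive vectors $u,v$ with $u^TG=\gamma u^T$, $Gv=\gamma v$ and $u^Tv=1$. Every solution of $Gw=\gamma w$ is a multiple of $v$.

We also need a standard fact about sequences (see, e.g., Xu (2002) [17]).

**Lemma 2.1** *Let $t_n>0$, $t_n\to0$ and $\sum_nt_n=\infty$. If $z_n\ge0$ and $z_{n+1}\le(1-t_n)z_n+o(t_n)$, then $z_n\to0$.*

*Proof.* Fix $\delta>0$. For large $n$ the error term is at most $\delta t_n$, so $(z_{n+1}-\delta)^+\le(1-t_n)(z_n-\delta)^+$. Since $\sum_nt_n=\infty$, this gives $(z_n-\delta)^+\to0$. $\square$

## 3. An example.

With zero cost and the single feature $\phi\equiv1$, the algorithm of the next section becomes
$$r_{n+1}=r_n+a(n)\Big(\frac1{r_n\vee\epsilon}-1\Big)r_n ,$$
where $0<\epsilon<1$, $a(n)>0$ and $\sum_na(n)=\infty$. The desired limit is $1$. If $r_0=0$, the iterates stay at $0$, and if $r_0<0$, they tend to $-\infty$. A positive start can also be spoiled by a large step: $r_0=2$ and $a(0)=2$ give $r_1=0$.

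Some positivity condition is therefore implicit in [1, Theorem 5.3]. In [1] it is imposed on the initial value of the o.d.e., as condition (20) there. Below we state it for the iterates themselves.

## 4. The algorithm.

Let $\phi^1,\dots,\phi^M$ be nonzero functions on $S$, the *features*. Let $\Phi$ be the $s\times M$ matrix with these columns and $\phi^T(i)$ its $i$-th row. Put $S_k=\{i:\phi^k(i)>0\}$. The standing assumption of [1] is:

**(†)** The features are nonnegative and mutually orthogonal, and the restriction of $P$ to $\bigcup_kS_k$ is an irreducible matrix.

In particular the sets $S_k$ are disjoint. Fix $i_0\in\bigcup_kS_k$, a cutoff $\epsilon>0$, and stepsizes with
$$a(n)>0,\qquad a(n)\to0,\qquad\sum_na(n)=\infty. \tag{1}$$
(The stronger condition $\sum_na(n)^2<\infty$ of [1] will not be needed.) The algorithm is
$$r_{n+1}=r_n+a(n)\left(\frac{B_n^{-1}A_n}{(\phi^T(i_0)r_n)\vee\epsilon}-I\right)r_n, \tag{2}$$
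where
$$A_n=\sum_{m=0}^ne^{c(X_m,X_{m+1})}\phi(X_m)\phi^T(X_{m+1}),\qquad B_n=\sum_{m=0}^n\phi(X_m)\phi^T(X_m).$$
By (†), $B_n$ is diagonal. While it is singular, one takes its pseudo-inverse or adds a positive multiple of $I$ to it, as in [1]. With either convention, $G_n\stackrel{\rm def}{=}B_n^{-1}A_n$ is nonnegative.

Let $D=\operatorname{diag}(\pi)$, $A=\Phi^TD(C\circ P)\Phi$ and $B=\Phi^TD\Phi$. The target $\gamma^*$ is defined in [1] as the Perron-Frobenius eigenvalue, that is, the spectral radius, of $Q=\Pi\mathcal M$, where
$$W=\sqrt D\,\Phi,\qquad\Pi=WB^{-1}W^T,\qquad\mathcal M=\sqrt D\,(C\circ P)\sqrt D^{\,-1}.$$
The next lemma contains all that we use about the Markov chain.

**Lemma 4.1** *The matrix $G\stackrel{\rm def}{=}B^{-1}A$ is nonnegative and irreducible, its spectral radius is $\gamma^*$, and $G_n\to G$ a.s.*

*Proof.* $B$ is diagonal with positive diagonal entries. Hence $G\ge0$, and $G_{kl}>0$ whenever $p(j|i)>0$ for some $i\in S_k$ and $j\in S_l$. Thus $G$ inherits irreducibility from (†).

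With $U=B^{-1}W^T\mathcal M$ we have $Q=WU$ and $G=UW$, so $Q$ and $G$ have the same nonzero eigenvalues. Finally, the ergodic theorem gives $A_n/(n+1)\to A$ and $B_n/(n+1)\to B$ a.s. $\square$

The positivity condition is:

**(‡)** There is an $N$, possibly random, such that $r_N\ge0$, $r_N\ne0$, and $a(n)<1$ for all $n\ge N$.

**Remark 4.1** If all stepsizes are less than one, (‡) holds for every nonzero $r_0\ge0$, and so for every initial value allowed by [1, (20)]. For arbitrary $r_0$ and arbitrary stepsizes satisfying (1), the Appendix shows that the desired convergence a.s. fails when (‡) fails. No generality is therefore lost by assuming it.

## 5. Convergence analysis.

Let $u,v$ be the Perron-Frobenius vectors of $G$, and put $T=G/\gamma^*$. Thus $u^TT=u^T$, $Tv=v$ and $u^Tv=1$. We use the Euclidean norm given by $\|w\|^2=\sum_ku_kw_k^2/v_k$.

**Lemma 5.1** *There is a $\kappa>0$ such that, whenever $u^Tw=0$ and $0\le t\le\frac12$,*
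$$\|(1-t)w+tTw\|\le(1-\kappa t)\|w\| .$$

*Proof.* The Cauchy-Schwarz inequality and $Tv=v$ give $(Tw)_k^2\le v_k\sum_lT_{kl}w_l^2/v_l$. Multiplying by $u_k/v_k$, summing over $k$ and using $u^TT=u^T$, we get $\|Tw\|\le\|w\|$.

It suffices to consider unit vectors $w$ with $u^Tw=0$. Such a $w$ is not a multiple of $v$, so $w$ and $Tw$ are distinct points of the unit ball. Their midpoint therefore has norm less than one. By compactness, this norm is at most $1-\kappa/2$ for some $\kappa>0$ independent of $w$. Now apply the triangle inequality to
$$(1-t)w+tTw=(1-2t)w+2t\,\frac{w+Tw}2. \qquad\square$$

For the rest of this section, fix a sample path on which $G_n\to G$ and (‡) holds. Put
$$f=\phi(i_0),\qquad y_n=f^Tr_n,\qquad b(n)=\frac{a(n)}{y_n\vee\epsilon}.$$
Then $f\ge0$, $f\ne0$ and $b(n)\to0$, and (2) reads
$$r_{n+1}=(1-a(n))r_n+b(n)G_nr_n. \tag{3}$$
By induction, $r_n\ge0$ and $r_n\ne0$ for all $n\ge N$. For these $n$ define the *size* $\sigma_n=u^Tr_n>0$ and the *direction* $x_n=r_n/\sigma_n$.

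**Lemma 5.2** $x_n\to v$.

*Proof.* The $x_n$ lie in the bounded set $\{x\ge0:u^Tx=1\}$. Hence $G_nx_n=\gamma^*Tx_n+o(1)$, and $g_n\stackrel{\rm def}{=}u^TG_nx_n\to\gamma^*$. We consider only $n$ so large that $g_n>0$. Multiplying (3) by $u^T$ gives
$$\sigma_{n+1}=\big(1-a(n)+b(n)g_n\big)\sigma_n. \tag{4}$$

It follows that $\sum_nb(n)=\infty$. For otherwise (4) would make $\sigma_n$ bounded, and with it $y_n=\sigma_nf^Tx_n$. Then $a(n)=b(n)(y_n\vee\epsilon)$ would be summable, contrary to (1).

Dividing (3) by (4), we obtain
$$x_{n+1}=(1-t_n)x_n+t_n\frac{G_nx_n}{g_n},\qquad t_n\stackrel{\rm def}{=}\frac{b(n)g_n}{1-a(n)+b(n)g_n}.$$
Here $t_n/b(n)\to\gamma^*$, so $t_n\to0$ and $\sum_nt_n=\infty$. Since $G_nx_n/g_n=Tx_n+o(1)$ and $Tv=v$,
$$x_{n+1}-v=(1-t_n)(x_n-v)+t_nT(x_n-v)+o(t_n).$$
As $u^T(x_n-v)=0$, Lemma 5.1 gives $\|x_{n+1}-v\|\le(1-\kappa t_n)\|x_n-v\|+o(t_n)$. Lemma 2.1 completes the proof. $\square$

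We can now prove Theorem 5.3 of [1], including the convergence of the whole parameter vector.

**Theorem 5.1** *Assume (†) and (1), and let $0<\epsilon<\gamma^*$. Then, almost surely on the event (‡),*
$$\phi^T(i_0)r_n\to\gamma^*\qquad\text{and}\qquad r_n\to r^*\stackrel{\rm def}{=}\frac{\gamma^*v}{\phi^T(i_0)v}.$$
*In particular, these limits hold a.s. if $r_0\ge0$, $r_0\neq0$ and $a(n)<1$ for all $n$.*

*Proof.* By Lemma 5.2, $f^Tx_n\to f^Tv>0$. So $y_n>0$ for large $n$, and
$$h_n\stackrel{\rm def}{=}\frac{f^TG_nx_n}{f^Tx_n}\to\frac{f^TGv}{f^Tv}=\gamma^*.$$
Choose $\eta>0$ with $(1+\eta)\epsilon<\gamma^*$. Discarding finitely many indices, we may assume that $y_n>0$, $a(n)<1$ and $h_n\ge(1+\eta)\epsilon$. Multiplying (3) by $f^T$ gives
$$y_{n+1}=(1-a(n))y_n+a(n)h_n\frac{y_n}{y_n\vee\epsilon}. \tag{5}$$

While $y_n<\epsilon$, (5) gives $y_{n+1}\ge(1+\eta a(n))y_n$. Since $\sum_na(n)=\infty$, some $y_n$ is at least $\epsilon$. Whenever $y_n\ge\epsilon$, (5) becomes
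$$y_{n+1}=(1-a(n))y_n+a(n)h_n\ge\epsilon .$$
This identity therefore holds for all large $n$, and so
$$|y_{n+1}-\gamma^*|\le(1-a(n))|y_n-\gamma^*|+o(a(n)).$$
By Lemma 2.1, $y_n\to\gamma^*$. Finally, $r_n=y_nx_n/f^Tx_n\to r^*$. $\square$

**Remark 5.1** The theorem in [1] is for sufficiently small $\epsilon$. The explicit range $\epsilon<\gamma^*$ is the one stated in [8, Theorem 1]. The threshold cannot be raised: if $\epsilon>\gamma^*$, then (4) and $b(n)\le a(n)/\epsilon$ give $\sigma_n\to0$.

## 6. The infinite dimensional case.

The setting is now that of [1, Section 6]. The chain $\{X_n\}$ is stationary on a locally compact space $S$. Its kernel $P(dy|x)$ has a strictly positive density with respect to a regular Borel measure $\nu$, and its stationary law is $d\pi=\rho\,d\nu$ with $\rho>0$. The cost $c$ is bounded and measurable. The features are positive multiples of the indicators of disjoint closed sets $K_1,\dots,K_M$ of positive $\pi$-measure, and $i_0\in\bigcup_kK_k$. The algorithm is still (2). Put
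$$A=E\big[e^{c(X_0,X_1)}\phi(X_0)\phi^T(X_1)\big],\qquad B=E\big[\phi(X_0)\phi^T(X_0)\big].$$

The target $\gamma^*$ is the spectral radius of the finite rank operator $Q=\Pi\mathcal M$, where $\Pi=WB^{-1}W^T$ and now
$$Wr=\sqrt\rho\,\phi^Tr,\qquad W^Tg=\int\sqrt\rho\,\phi\,g\,d\nu,\qquad\mathcal Mg(x)=\int\sqrt{\frac{\rho(x)}{\rho(y)}}\,e^{c(x,y)}g(y)\,P(dy|x).$$
We regard $Q$ as an operator on $L_2(\nu)$. The choice of ambient space does not affect its nonzero eigenvalues, since the corresponding eigenfunctions lie in the range of $W$.

The following contains Corollary 6.2 of [1].

**Corollary 6.1** *In this setting, the conclusions of Theorem 5.1 hold under (1) for $0<\epsilon<\gamma^*$.*

*Proof.* We still have $G_n\ge0$, $f\ge0$ and $f\ne0$. Section 5 therefore applies unchanged once the conclusions of Lemma 4.1 are checked.

$B$ is diagonal with positive diagonal entries, and every entry of $A$ is positive. So $G=B^{-1}A$ is positive, hence irreducible. The definitions give $W^T\mathcal MW=A$, so again $Q=WU$ and $G=UW$ with $U=B^{-1}W^T\mathcal M$. Thus $G$ has spectral radius $\gamma^*$.

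A stationary Markov chain is ergodic if every absorbing set has stationary measure $0$ or $1$ (Douc et al. (2018) [6, Chapter 5]). Here a measurable set $F$ is *absorbing* if $P(F|x)=1$ for all $x\in F$. If such an $F$ is nonempty, positivity of the transition density forces $\nu(S\setminus F)=0$, so $\pi(F)=1$. Birkhoff's theorem now gives $A_n/(n+1)\to A$ and $B_n/(n+1)\to B$, and hence $G_n\to G$, a.s. $\square$

## 7. Conclusion.

The convergence of (2) is a deterministic consequence of the convergence of the nonnegative matrices $B_n^{-1}A_n$ to an irreducible limit. Boundedness of the iterates comes out at the end and does not have to be established first. Two situations lie outside this argument:

(i) Features with overlapping supports, for which $B_n^{-1}A_n$ may have negative entries.

(ii) Temporal difference variants that use only the latest transition, for which the driving matrices do not converge.

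## Appendix A.

Here we justify Remark 4.1. The result applies in the settings of both Section 4 and Section 6.

**Theorem A.1** *Assume (1), and let $0<\epsilon<\gamma^*$ and $r_0\in\mathbb R^M$. On any sample path where $G_n\to G$ and $\phi^T(i_0)r_n\to\gamma^*$, condition (‡) holds.*

*Proof.* Keep the notation $f=\phi(i_0)$ and $y_n=f^Tr_n$. On such a path, $E_n\stackrel{\rm def}{=}G_n/(y_n\vee\epsilon)-T\to0$. The matrix $J=I-vu^T$ commutes with $T$, and $u^TJ=0$. Hence $w_n\stackrel{\rm def}{=}Jr_n$ satisfies $u^Tw_n=0$ and
$$w_{n+1}=(1-a(n))w_n+a(n)Tw_n+a(n)JE_nr_n .$$
Since $r_n-w_n$ is a multiple of $v$,
$$r_n=w_n+\frac{y_n-f^Tw_n}{f^Tv}\,v. \tag{6}$$
In particular $\|r_n\|=O(1+\|w_n\|)$. By Lemma 5.1, for large $n$,
$$\|w_{n+1}\|\le(1-\kappa a(n))\|w_n\|+o(a(n))(1+\|w_n\|)\le\Big(1-\frac\kappa2a(n)\Big)\|w_n\|+o(a(n)).$$
Lemma 2.1 gives $w_n\to0$, and then (6) gives $r_n\to r^*$. As $r^*$ is strictly positive and $a(n)\to0$, (‡) holds with any sufficiently large $N$. $\square$
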